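# Learning a Networked Dynamical System from Head Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a networked dynamical system through active queries assume that each response shows the next state of every node. We ask what happens when the response is only a head count: the nodes are divided into groups of size at most $g$, and the oracle reports how many nodes of each group are in state 1. For $n$-node systems with symmetric local functions and unknown topology, we show that learning these counts exactly takes $\binom{n}{\lfloor\log_2 g\rfloor}$ queries, up to a factor polynomial in $n$, in both the batch and adaptive modes. Threshold systems can be learned in time $\mathrm{poly}(n)\,g^{O(\log g)}$. When the thresholds are bounded away from the extremes, polynomial time suffices for every $g$. In particular, under the majority rule, one global count per query is enough to recover almost every graph in polynomial time.

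## 1. Introduction

Networked dynamical systems model the spread of opinions, diseases and other contagions. Each node of a graph holds a state and updates it according to the states of its neighbors. In a **synchronous dynamical system** (SyDS), all nodes update at once, taking a configuration to its **successor**.

Rosenkrantz et al. (2022) showed that the graph and the symmetric local functions of a SyDS can be learned from the successors of $O(n^2)$ chosen configurations. Their algorithms watch each node separately to find the input, called its anchor, that makes it change. Often, however, individual states are not reported. An election gives a tally for each district, and a health agency gives a case count for each county. A change in such a count cannot be attributed to a node, and changes at different nodes can cancel.

We determine the cost of this loss of information. A **tally query** specifies a configuration and returns, for each group, the number of its nodes that are in state 1 in the successor. Groups have size at most $g$. The case $g=1$ is the original model, and $g=n$ allows a single global count. Logarithms are to base 2 unless indicated.

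### 1.1. Contributions

**(1) The query complexity of symmetric-SyDSs:** The tallies can be learned from a batch of $\mathrm{poly}(n)\binom{n}{\lfloor\log g\rfloor}$ queries (Theorem 5.3). Up to a polynomial factor, this is optimal even for randomized adaptive algorithms (Theorem 6.1). For one global count, the complexity is $n^{\log n-\log\log n\pm O(1)}$. The main step is a lower bound on the support of a nonzero sum of symmetric functions (Theorem 5.2).

**(2) An explicit query set:** The batch of Rosenkrantz et al. consists of the configurations within Hamming distance 1 of a fixed chain. Widening this distance to $\lfloor\log_{3/2}2g\rfloor$ handles groups of size $g$ (Theorem 4.1).

**(3) Threshold-SyDSs:** A deterministic adaptive algorithm runs in time $\mathrm{poly}(n)\,g^{O(\log g)}$ (Theorem 4.4). Thus the exponent of $n$ grows with $g$ for symmetric functions, but not for threshold functions.

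**(4) Polynomial time from a global count:** Suppose each local function ignores minorities smaller than a fixed fraction $\varepsilon$ of its inputs. Then polynomial time suffices for all $g$ (Theorem 5.5). Under the majority rule we recover all closed neighborhoods and, for almost all graphs, the labeled graph itself (Corollary 5.6).

### 1.2. Related Work

Active queries have been used to learn local functions on a known graph (Adiga et al., 2018) and to learn the graph as well (Rosenkrantz et al., 2022; Chistikov et al., 2024). Qiu et al. (2024) and Chistikov et al. (2026) study PAC versions. All of these observe individual nodes. Kiran & Pereira (2025) reconstruct networks from mean-field measurements in a different dynamical model.

The closest results concern special local functions. A tally of OR functions is a coverage function, which can be learned with polynomially many queries (Chakrabarty & Huang, 2012). A sum of $s$ AND functions is a sparse polynomial. Over GF(2), the optimal zero test for such polynomials is a Hamming ball of radius $\lfloor\log s\rfloor$ (Roth & Benedek, 1991; Clausen et al., 1991). From that literature we borrow the idea of repeatedly halving the number of terms, and the inclusion–exclusion gadget of Section 6. Its upper bounds do not apply here, since a single majority function has exponentially many monomials. Hegedűs & Indyk (1997) learn disjunctions of two or three threshold functions.

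Tallies have small multiplicity automata, so they can be learned in polynomial time if equivalence queries are also allowed (Beimel et al., 2000). Lemma 4.2 is a form of their construction. Hitting sets for such automata (e.g., Forbes et al., 2014) use non-Boolean points, which are not configurations. We know of no earlier subexponential bound for exactly learning general tallies from queries on configurations alone.

## 2. Preliminaries

### 2.1. Synchronous Dynamical Systems

Let $V$ be a set of $n$ nodes. We identify a configuration with its set $X\subseteq V$ of nodes in state 1. The closed neighborhood $N[v]$ consists of $v$ and its neighbors, or its in-neighbors if the graph is directed.

In a **symmetric-SyDS**, the next state of $v$ is $T_v(|X\cap N[v]|)$ for a Boolean table $T_v$. In a **threshold-SyDS**, $T_v(k)=1$ iff $k\ge\tau(v)$. Constant functions are allowed. The **majority rule** has $\tau(v)=\lceil |N[v]|/2\rceil$. Our algorithms allow directed graphs unless stated otherwise, and our lower bounds use undirected graphs.

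### 2.2. Query Model

The learner knows a partition of $V$ into groups of size at most $g\le n$. A query $X$ returns, for every group $U$, the **tally**
$$F_U(X)=\sum_{v\in U}T_v(|X\cap N[v]|).$$
In the batch mode all queries are fixed in advance. In the adaptive mode they may depend on earlier responses.

To **learn the tallies** is to output polynomial-size circuits that compute each $F_U$ on all $2^n$ configurations. These determine everything about the system that tally queries can reveal. Randomized algorithms must succeed with probability at least $2/3$.

**Example:** Take a 4-cycle with the majority rule and one group. The closed neighborhoods are the four 3-element sets, and the tally is $0,0,2,4,4$ for $|X|=0,\dots,4$. All three labeled 4-cycles therefore give the same responses, so the topology is not always identifiable. □

### 2.3. Notation and Terminology

A **term** is a function $h(|X\cap S|)$, where $S$ is a set of variables and $h$ is a real-valued table. We call $|X\cap S|$ its **score**. An **$s$-sum** is a sum of $s$ terms, some of which may be zero. A tally is a $g$-sum, and the difference of two tallies is a $2g$-sum.

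A **test set** for a family of functions is a set of configurations on which no nonzero member of the family vanishes identically. We write $X+a$ and $X-a$ for adding and removing an element.

## 3. Difference Operators and Their Role in Inference

In place of anchors, we use two operators that remove terms from a sum. For distinct variables $a,b$, let
$$D_aF(X)=F(X+a)-F(X),\qquad D_{ab}F(X)=F(X+a)-F(X+b).$$
The first is a function of the variables other than $a$, and the second of those other than $a$ and $b$.

**Observation 3.1.** A term on $S$ is annihilated by $D_a$ unless $a\in S$. It is annihilated by $D_{ab}$ unless exactly one of $a,b$ lies in $S$. Otherwise we say it **survives**, and it becomes a term on $S-a$ or $S\setminus\{a,b\}$, with table $\pm(h(k+1)-h(k))$. ■

Call $a$ **relevant** if $D_aF\ne0$. Call $a,b$ **interchangeable** if swapping them preserves $F$, that is, if $D_{ab}F=0$. Interchangeability is an equivalence relation. If all relevant variables are interchangeable, then $F$ is a 1-sum.

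**Lemma 3.2.** *Order the variables, and let $F$ be an $s$-sum that is not a 1-sum. There are relevant variables $a<b$, with no relevant variable between them, such that one of $D_aF$, $D_bF$, $D_{ab}F$ is a nonzero $\lfloor 2s/3\rfloor$-sum.*

**Proof:** Some two consecutive relevant variables $a,b$ are not interchangeable. All three functions are then nonzero. Each term survives in at most two of them. ■

## 4. Deterministic Learning Algorithms

### 4.1. Learning Symmetric-SyDSs

Order the variables. Let $\mathbf Q_r$ consist of the sets within Hamming distance $r$ of a prefix, so that $|\mathbf Q_r|\le(n+1)^{r+1}$. Put $\rho(s)=\lfloor\log_{3/2}s\rfloor$.

**Theorem 4.1.** *The set $\mathbf Q_{\rho(s)}$ is a test set for $s$-sums. Hence the responses to the batch $\mathbf Q_{\rho(2g)}$ determine the tallies of any symmetric-SyDS.*

**Proof:** We induct on $s$. A nonzero 1-sum is nonzero on some prefix, because the prefixes attain every score. For any other nonzero $F$, let $G$ be the function given by Lemma 3.2. By induction, $G(Y)\neq0$ for some $Y$ within distance $\rho(s)-1$ of a prefix $I$ of the variables of $G$.

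Suppose $G=D_aF$; the case $D_bF$ is the same. Then $F$ is nonzero at $Y$ or $Y+a$. One of $I$ and $I+a$ is a prefix of the full order, and both $Y$ and $Y+a$ are within distance $\rho(s)$ of it.

Suppose $G=D_{ab}F$. If $I$ contains no variable after $a$, it is a prefix of the full order containing neither $a$ nor $b$. Otherwise, add all variables between $a$ and $b$ to both $I$ and $Y$. These variables are irrelevant, so $G(Y)$ is unchanged, and the distance does not increase. Now $I\cup\{a,b\}$ is a prefix. In both cases $Y+a$ and $Y+b$ lie in $\mathbf Q_{\rho(s)}$, and $F$ is nonzero at one of them. ■

For $g=1$ this is exactly the query set of Rosenkrantz et al. (2022).

Test sets also give efficient reconstruction. Let $F$ be a sum of $g$ Boolean-valued terms. Let $W=\{w_1,\dots,w_m\}\subseteq V$ and $W_j=\{w_1,\dots,w_j\}$. The **level-$j$ row** of $Y\subseteq W_j$ is the function $Z\mapsto F(Y\cup Z)$ on subsets of $V\setminus W_j$. Let $R_j$ be the span of these rows.

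Every member of $R_j$ is a $g$-sum. Also $\dim R_j\le g(n+1)$, since $R_j$ lies in the span of the functions $h_i(k+|Z\cap S_i|)$, where $(S_i,h_i)$ are the terms of $F$ and $0\le k\le|W_j\cap S_i|$.

**Lemma 4.2.** *Suppose we have test sets of size at most $q$ for $R_0,\dots,R_m$. In time $q\cdot\mathrm{poly}(n)$, adaptive queries either show that $F=0$ or produce a family $\mathcal Y$ of at most $g(n+1)$ subsets of $W$ and matrices $A_j^0,A_j^1$ such that*
$$F(Y\cup Z)=\sum_{Y'\in\mathcal Y}\alpha(Y,Y')\,F(Y'\cup Z)\qquad(Y\subseteq W,\ Z\subseteq V\setminus W).\tag{1}$$
*Here $\alpha(Y,\cdot)$ is the row vector $A_1^{y_1}\cdots A_m^{y_m}$, and $y_j$ indicates whether $w_j\in Y$.*

**Proof:** The test set for $R_0$ decides whether $F=0$. If not, the row of $\emptyset$ is a basis of $R_0$.

Suppose the rows of a family $\mathcal Y_{j-1}$ form a basis of $R_{j-1}$. Linear relations persist when $w_j$ is fixed. So the level-$j$ rows of $Y$ and $Y+w_j$, for $Y\in\mathcal Y_{j-1}$, span $R_j$. Query these rows on the test set for $R_j$. Restriction to this set is injective on $R_j$, so Gaussian elimination selects a basis, indexed by a family $\mathcal Y_j$, and expresses each queried row in it. The coefficients for the sets $Y$ form $A_j^0$, and those for $Y+w_j$ form $A_j^1$. Finally, take $\mathcal Y=\mathcal Y_m$. ■

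Taking $W=V$ and using Theorem 4.1, we learn the tallies of any symmetric-SyDS deterministically in time $n^{\rho(g)+O(1)}$.

### 4.2. Adaptive Inference for Threshold-SyDSs

After subtracting its value at $\emptyset$, a tally of a threshold-SyDS has the form
$$F(X)=\sum_i \mathbf 1[\,|X\cap S_i|\ge t_i\,],\qquad 1\le t_i\le|S_i|,$$
with at most $g$ terms. Put $L=g^2+g$.

**Lemma 4.3.** *In polynomial time, one can either find one of the pairs $(S_i,t_i)$ or certify that every $t_i$ is at most $gL$.*

**Proof:** Maintain a set $X_0$, initially empty. A term is **saturated** if it equals 1 at $X_0$. A **witness** is a set $Y\subseteq V\setminus X_0$ with $F(X_0\cup Y)>F(X_0)$.

*Outer loop.* If $V\setminus X_0$ is not a witness, stop. Otherwise set $Y=V\setminus X_0$. While $|Y|>L$, run the decoder below, which either outputs a pair or replaces $Y$ by a smaller witness. Once $|Y|\le L$, add $Y$ to $X_0$ and start again.

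Each addition saturates a new term, so $|X_0|\le gL$ throughout. If we stop without a pair, all terms are saturated and every $t_i\le gL$.

*Decoder.* The decoder uses polynomially many sets $Y'\subseteq V\setminus X_0$ of size $|Y|$, including $Y$ itself. For each, it first checks whether some $Y'-y$ is a witness, and if so returns that witness. We may therefore assume the following.

$(*)$ An unsaturated term that equals 1 at $X_0\cup Y'$ has $Y'\subseteq S_i$ and has score exactly $t_i$ there.

Let $X=X_0\cup Y$, and let $I\neq\emptyset$ index the unsaturated terms that equal 1 at $X$. For $P\subseteq V\setminus X$ and $Z\subseteq X_0$ with $|P|+|Z|\le g$, define
$$c(P,Z)=|\{i\in I: P\subseteq S_i,\ Z\cap S_i=\emptyset\}|.$$
To compute this number, take $g+1$ pairwise disjoint sets $M\subseteq Y$ of size $|P|$. For each, put $Y'=(Y\setminus M)\cup P$ and $X'=(X_0\setminus Z)\cup Y'$. We claim that
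$$c(P,Z)=\min_{M}\ \min_{y\in Y\setminus M}\ \bigl(F(X')-F(X'-y)\bigr).\tag{2}$$

The difference in (2) counts the terms with $y\in S_i$ and score exactly $t_i$ at $X'$. By $(*)$, a term in $I$ has $Y\subseteq S_i$, and its score at $X'$ is $t_i-|P\setminus S_i|-|Z\cap S_i|$. So $I$ always contributes exactly $c(P,Z)$. It remains to find $M$ and $y$ for which no other term contributes.

A nonempty set $Y\setminus S_i$ lies inside at most one $M$. Hence some $M$ has the property that $Y\setminus M\subseteq S_i$ implies $Y\subseteq S_i$, for all $i$. Fix this $M$.

- An unsaturated term that contributes equals 1 at $X_0\cup Y'$. By $(*)$, it has $Y'\subseteq S_i$ and $t_i=|X_0\cap S_i|+|Y|$. Then $Y\subseteq S_i$, so $i\in I$.
- A saturated term has score at least $t_i-|Z|+|S_i\cap(Y\setminus M)|$ at $X'$. It can contribute only if $|S_i\cap(Y\setminus M)|\le g$. Such terms cover at most $g^2$ elements of $Y\setminus M$. Since $|Y\setminus M|>g^2$, some $y$ avoids them all.

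This proves (2).

Now start with $P=Z=\emptyset$ and process each $v\in V\setminus Y$. Tentatively add $v$ to $P$ if $v\notin X$, or to $Z$ if $v\in X_0$. Keep the addition only if the count decreases and stays positive. At most $g-1$ additions are kept, so (2) always applies.

After $v$ is processed, the terms still counted agree on whether they contain $v$: they satisfy the tentative constraint iff the tentative count was positive. At the end we know their common set $S\supseteq Y$. Their threshold is $|X\cap S|$. ■

**Theorem 4.4.** *The tallies of a threshold-SyDS can be learned deterministically in time $\mathrm{poly}(n)\,g^{O(\log g)}$. For each group, the algorithm also lists the pairs $(N[v],\tau(v))$ of all its non-constant nodes of degree at least $4g^3$.*

**Proof:** Apply Lemma 4.3 to $F$ and to $X\mapsto F(V)-F(V\setminus X)$. The latter has the same sets, with thresholds $|S_i|-t_i+1$. If either call finds a term, subtract the corresponding term from $F$ and repeat.

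When neither does, each remaining set has size less than $2gL\le4g^3$. The remainder thus has fewer than $4g^4$ relevant variables. We find them by evaluating each $D_aF$ on the prefixes of $V-a$. This works because the terms of $D_aF$ are nonnegative, and each surviving term is positive on some prefix. Finally, run the algorithm of Section 4.1 on the relevant variables. ■

## 5. Randomized Algorithms

Let $\mu$ be the distribution that picks $p$ uniformly from $[0,1]$ and includes each variable independently with probability $p$. On $m$ variables, it gives a set of size $k$ the weight $1/((m+1)\binom mk)$, as in Lubell (1966). Write $\mu(F)$ for the probability that $F(X)\ne0$. Deleting irrelevant variables does not change $\mu(F)$.

Lower bounds on $\mu(F)$ give query sets in two ways.

**(A)** There are at most $2^{g(2n+1)}$ possible tallies. Suppose every nonzero difference of two tallies from some class has $\mu\ge\beta$. By a union bound, $\lceil7gn/\beta\rceil$ samples distinguish all tallies in the class with probability at least $1-2^{-n}$.

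**(B)** Suppose every nonzero member of a $d$-dimensional space has $\mu\ge\beta$. Then $d\lceil n/\beta\rceil$ samples form a test set with probability at least $1-de^{-n}$. Indeed, while the subspace vanishing on the samples is nonzero, the next $\lceil n/\beta\rceil$ samples reduce its dimension except with probability $e^{-n}$.

**Lemma 5.1.** *Let $u,u',i,j\geq0$ be integers, with $k=i+j\ge1$ and $w=u+u'+k$. Then*
$$\int_0^1\binom{u+u'}{u}p^{u+i}(1-p)^{u'+j}\,dp\ \ge\ \frac1{w+1}\left(\frac{\max\{k/(2e),\ \min(u,u')\}}{w}\right)^{k}.$$

**Proof:** The integral equals
$$\frac{(u+1)\cdots(u+i)\,(u'+1)\cdots(u'+j)}{(w+1)\,w\cdots(w-k+1)}.$$
The numerator is at least $\min(u,u')^k$. It is also at least $i!\,j!\ge k!/2^k\ge(k/(2e))^k$. ■

### 5.1. A Nearly Optimal Batch for Symmetric-SyDSs

Let $\phi(x)=(150n/x)^x$, with $\phi(0)=1$. This function increases on $[0,55n]$.

**Theorem 5.2.** *If $F$ is a nonzero $s$-sum on at most $n$ variables and $s\le2^n$, then*
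$$\mu(F)\ge\frac1{(n+1)\,\phi(\log s)}.$$

The idea is that some operator $D_a$ increases $\mu$ by at most a constant factor. Either it removes many terms, or $a$ lies in nearly all of them. In the second case, $D_b$ and $D_{ab}$ split the terms almost exactly between them.

**Proof:** We induct on $s$ and put $\sigma=\log s$. Fix the irrelevant variables to 0, and let $m$ variables remain. If they are all interchangeable, then $F$ is nonzero on all sets of some size, and $\mu(F)\ge1/(m+1)$. This covers $s=1$. Otherwise $m,s\geq2$, and we first show that
$$\sum_a\mu(D_aF)\le3m\,\mu(F),\qquad \sum_a\sum_{b\ne a}\mu(D_{ab}F)\le3m^2\mu(F).\tag{3}$$

If $D_aF(Y)\ne0$, charge the weight of $Y$ to a set $X\in\{Y,Y+a\}$ with $F(X)\ne0$. A set $X$ of size $k$ receives at most $k$ charges of weight $1/(k\binom mk)$. It also receives at most $m-k$ charges of weight $1/((m-k)\binom mk)$. The total is at most $2(m+1)$ times its own weight.

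Likewise, if $D_{ab}F(Y)\neq0$, charge $Y+a$ or $Y+b$. A set of size $k$ receives at most $2k(m-k)$ charges of weight $m/(k(m-k)\binom mk)$. The total is at most $2m(m+1)$ times its own weight. Since $2(m+1)\le3m$, this proves (3).

By (3), some $a$ satisfies $\mu(D_aF)+\frac1m\sum_{b\neq a}\mu(D_{ab}F)\le6\mu(F)$. For this $a$,
$$\mu(D_aF)\le6\mu(F),\qquad\sum_{b\ne a}\bigl(\mu(D_bF)+\mu(D_{ab}F)\bigr)\le9m\,\mu(F).\tag{4}$$
Let $E\ne\emptyset$ be the set of variables not interchangeable with $a$.

*Case 1: $|E|\le\sigma$.* The value $F(X)$ depends only on $X\cap E$ and $|X\setminus E|$. Fix values of these for which $F$ is nonzero. Lemma 5.1 with $k=|E|$ and $w=m$ gives
$$\mu(F)\ge\frac1{m+1}\Bigl(\frac{k}{2em}\Bigr)^k\ge\frac1{(n+1)\phi(k)}\ge\frac1{(n+1)\phi(\sigma)}.$$

*Case 2: $|E|>\sigma$.* By (4), some $b\in E$ satisfies
$$\mu(D_bF)+\mu(D_{ab}F)\le(9n/\sigma)\,\mu(F).\tag{5}$$
The functions $D_aF$, $D_bF$ and $D_{ab}F$ are all nonzero.

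Put $\gamma=\log(150n/(e\sigma))$, so that $2^\gamma\ge54n/\sigma$. The derivative of $\log\phi$ is at least $\gamma$ on $(0,\sigma]$. By induction, every nonzero $s'$-sum $G$ with $s'<s$ therefore satisfies
$$\mu(G)\ge\frac{(s/s')^\gamma}{(n+1)\phi(\sigma)}.\tag{6}$$

Let $\eta<1$ be the fraction of terms whose set omits $a$. If $(1-\eta)^\gamma\le1/6$, apply (6) to $D_aF$ with $s'=(1-\eta)s$. The theorem then follows from (4).

Otherwise $(1+\eta)^\gamma\le(1-\eta)^{-\gamma}<6$. A term whose set contains $a$ survives exactly one of $D_b$ and $D_{ab}$. So one of $D_bF$ and $D_{ab}F$ has $s'\le(1+\eta)s/2<s$ terms. Then $(s/s')^\gamma\ge2^\gamma/6\ge9n/\sigma$, and the theorem follows from (5) and (6). ■

**Theorem 5.3.** *Let $\ell=\lfloor\log g\rfloor$. With high probability, a batch of $\mathrm{poly}(n)\binom n\ell$ samples from $\mu$ determines the tallies of every symmetric-SyDS. A randomized adaptive algorithm learns the tallies in time $\mathrm{poly}(n)\binom n\ell$.*

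**Proof:** We have $\phi(\log 2g)\le\phi(\ell+2)\le(150n)^2g^8\binom n\ell$. The first claim follows from Theorem 5.2 and (A). The second follows from Theorem 5.2, (B) and Lemma 4.2 with $W=V$. ■

### 5.2. Local Functions That Ignore Small Minorities

Let $0<\varepsilon\le1/2$. A term on $S$ is **$\varepsilon$-stable** if its table is constant on the scores below $\varepsilon|S|$, and also constant on the scores above $(1-\varepsilon)|S|$. A SyDS is $\varepsilon$-stable if all its local functions are.

A threshold $t$ is $\varepsilon$-stable when $\varepsilon|S|\le t\le(1-\varepsilon)|S|+1$. This includes the majority rule. It also includes the thresholds in the experiments of Rosenkrantz et al. (2022), whose parameter $\theta<1$ gives $\varepsilon=(1-\theta)/2$.

**Lemma 5.4.** *Let $\lambda\ge\max(1,\log s)$ be an integer. Let $F$ be a nonzero $s$-sum on at most $n$ variables in which each term is $\varepsilon$-stable or has $|S|\le\lambda/\varepsilon$. Then $\mu(F)\ge(\varepsilon/14)^{8\lambda}/(n+8\lambda+1)$.*

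**Proof:** Apply Lemma 3.2 repeatedly to reach a nonzero 1-sum $G(Y)=\psi(|Y\cap A|)$. This takes at most $2\lambda$ operators, which use a set $E$ of at most $4\lambda$ variables. Let $m=|A|$.

We claim that if $m>16\lambda/\varepsilon$, then $\psi(u)\ne0$ for some $u$ with $\min(u,m-u)\ge\varepsilon m/4$. Suppose not. Complementing the input preserves stability and changes the operators only by a sign. So we may assume that $\psi(u)\ne0$ for some $u<\varepsilon m/4$. Take the largest such $u$. Then $\psi$ vanishes at $u+1,\dots,u+\lambda+1$.

A random $(\lambda+1)$-subset of $A$ lies inside a given set of size at most $m/2$ with probability at most $2^{-\lambda-1}$. Hence some such subset $A'$ lies inside no term's set of size at most $m/2$. Apply $D_a$ to $G$ for every $a\in A'$, and evaluate at a $u$-subset of $A\setminus A'$. The result is $\pm\psi(u)\ne0$.

This number is also a linear combination of values of $F$, with coefficients summing to zero, at sets of size at most $u+4\lambda<\varepsilon m/2$. A term with $|S|\le m/2$ contributes zero because it omits a variable of $A'$. A term with $|S|>m/2$ is $\varepsilon$-stable and is constant on these sets, so it too contributes zero. This contradiction proves the claim.

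Choose $u$ with $\psi(u)\ne0$, using the claim when it applies. Whenever $Y$ is disjoint from $E$ and $|Y\cap A|=u$, some $P\subseteq E$ has $F(Y\cup P)\ne0$. Given $p$, the event $X\cap E=P$ has probability at least $(p(1-p))^{4\lambda}$. Lemma 5.1 with $i=j=4\lambda$ now gives
$$\mu(F)\ge\frac1{m+8\lambda+1}\left(\frac{\max\{4\lambda/e,\ \min(u,m-u)\}}{m+8\lambda}\right)^{8\lambda}.$$
The ratio in parentheses is at least $\varepsilon/14$ if $m\le16\lambda/\varepsilon$, and at least $\varepsilon/8$ otherwise. ■

**Theorem 5.5.** *The tallies of $\varepsilon$-stable SyDSs are determined by a batch of $n^2(2g)^{O(\log(1/\varepsilon))}$ queries. For fixed $\varepsilon$ and any $g$, a randomized adaptive algorithm learns them with high probability in time $n^{O(1/\varepsilon)}$.*

**Proof:** The first claim follows from (A) and Lemma 5.4 with $\lambda=\lceil\log2g\rceil$.

For the second, fixing many variables can destroy stability, so we fix only a small fraction at a time. Assign the nodes independently and uniformly to $k=\lceil4/\varepsilon\rceil$ blocks $W^1,\dots,W^k$, and put $\lambda=\lceil60\log n\rceil$. Consider a neighborhood $S$ with $|S|>\lambda/\varepsilon$. By a Chernoff bound, a given block contains more than $\varepsilon|S|/2$ of its nodes with probability at most $e^{-\lambda/12}$. With high probability this happens for no such neighborhood and no block.

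Fix a tally $F$ and a block $W$, and consider a member of $R_j$. Its term arising from such an $S$ is a term on $S'=S\setminus W_j$. If fewer than $\varepsilon|S'|/2$ variables of $S'$ are 1, then fewer than $\varepsilon|S|$ variables of $S$ are 1, however $W_j$ is fixed. The same holds for zeros. So this term is $(\varepsilon/2)$-stable.

Lemma 5.4 and (B) thus give test sets of polynomial size, and Lemma 4.2 gives identity (1) for each block. Applying these identities in turn yields
$$F(X)=\sum_{Y^1,\dots,Y^k}F(Y^1\cup\dots\cup Y^k)\prod_{c=1}^k\alpha^c(X\cap W^c,Y^c),\tag{7}$$
where $Y^c$ ranges over the family found for block $c$. We query the at most $(g(n+1))^k$ values of $F$ on the right. ■

**Corollary 5.6.** *Under the majority rule, the multiset $\{N[v]:v\in V\}$ can be recovered from global counts in randomized polynomial time. So can the labeled graph, for a $1-o(1)$ fraction of the undirected graphs on $V$.*

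**Proof:** The multilinear polynomial of a threshold $t$ on $S$ uses only variables of $S$. The coefficient of $\prod_{a\in S}x_a$ is $(-1)^{|S|-t}\binom{|S|-1}{t-1}\ne0$. Equal neighborhoods have equal thresholds, so these coefficients do not cancel. Hence the inclusion-maximal monomials of the tally $F$ are exactly the maximal neighborhoods.

Using block-diagonal matrices, write (7) as a single product $A_1^{x_1}\cdots A_n^{x_n}$ of polynomial dimension. Applying $D_a$ amounts to replacing both matrices of $a$ by their difference. Such a product can be tested for zero by maintaining a basis for the span of its partial products (Raz & Shpilka, 2005).

A set $B$ lies inside some monomial iff applying $D_a$ for all $a\in B$ leaves a nonzero function. So we can find a maximal monomial greedily. Subtract its majority function, which is a matrix product of dimension at most $n+1$, and repeat. This recovers all $n$ neighborhoods.

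Matching neighborhoods to nodes is the star system problem (see Fomin et al., 2011). Give all nodes and recovered sets the same initial color. In each round, append to a set's color the multiset of colors of its members. Simultaneously, append to a node's color the multiset of colors of the sets containing it. Then rename the colors by integers.

Since $u\in N[v]$ iff $v\in N[u]$, the node $v$ and the set $N[v]$ always have equal colors. The node colors thus evolve as in ordinary color refinement. On a $1-o(1)$ fraction of graphs, color refinement gives all nodes distinct colors (Babai et al., 1980), and the matching is then determined. ■

## 6. Lower Bounds for the Adaptive Mode

**Theorem 6.1.** *Let $n\ge4$, and suppose some group has size $g\ge2$. Put $\ell=\lfloor\log g\rfloor$ and $r=\lfloor\log\min(g,n/2)\rfloor$. A randomized adaptive algorithm that learns the tallies needs at least:*

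*(i) $\frac23\binom n\ell/(ng^3)-1$ queries for symmetric-SyDSs, even if every local function is OR, NOR or constant;*

*(ii) $\frac23(4\varepsilon)^{-r}-1$ queries for $\varepsilon$-stable SyDSs, for fixed $\varepsilon\le1/4$ and large $n$.*

**Proof:** Take a set $H$ of $2^r$ nodes from the group, and let $P=V\setminus H$. Then $|P|\ge n/2$. The nodes of $P$ are pairwise nonadjacent and have the constant function 0. Fix an integer $t\ge0$ with $t+r<n$.

For each $r$-subset $B\subseteq P$, define a system as follows. Index $H$ by the subsets $T\subseteq B$, and join $v_T$ to every other node outside $T$. Thus $N[v_T]=V\setminus T$. If $|T|$ is even, $v_T$ outputs 1 iff its score equals $t$. If $|T|$ is odd, it outputs 1 iff its score differs from $t$.

The other groups have tally 0. This group has tally $2^{r-1}+\delta_B(X)$, where
$$\delta_B(X)=\sum_{T\subseteq B}(-1)^{|T|}\,\mathbf 1[\,|X\setminus T|=t\,].$$
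If some $b\in B$ is missing from $X$, the summands cancel in pairs. If $B\subseteq X$, then $\delta_B(X)=\pm\binom r{|X|-t}$, which is nonzero exactly when $t\le|X|\le t+r$. So the functions $\delta_B$ are distinct, and at any one configuration at most $\binom{t+r}r$ of them are nonzero.

Fix the coins of an algorithm making $q$ queries, and answer as if $\delta_B$ were always zero. These answers are correct for all but at most $q\binom{t+r}r$ sets $B$. The resulting output is correct for at most one $B$. Averaging over $B$ and the coins gives
$$q\binom{t+r}r+1\ge\frac23\binom{|P|}r.$$

For (i), take $t=0$. Since $\ell-1\le r\le\ell$ and $n\ge2\ell$,
$$\binom{|P|}r\ge\Bigl(\frac n{2\ell}\Bigr)^{\ell-1}\ge\frac{\binom n\ell}{n(2e)^\ell}\ge\frac{\binom n\ell}{ng^3}.$$

For (ii), take $t=\lceil\varepsilon n\rceil$. For large $n$, all local functions are $\varepsilon$-stable and $t+r\le2\varepsilon n$. Hence $\binom{|P|}r/\binom{t+r}r\ge(|P|/(t+r))^r\ge(4\varepsilon)^{-r}$. ■

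Part (ii) shows that the exponent $O(\log(1/\varepsilon))$ in Theorem 5.5 has the right order.

The proof of Theorem 4.4 never uses the fact that a node reads its own state. In the variant where nodes read only their neighbors, its dependence on $g$ is necessary.

**Proposition 6.2.** *If nodes do not read their own states, learning the tallies of threshold-SyDSs requires $g^{\Omega(\log g)}$ queries.*

**Proof:** Let $r=\lfloor(\log g-1)/2\rfloor$. Inside one group of size $g$, take a set $P$ of $2^r$ nodes and a hidden $r$-subset $B\subseteq P$. For each $T\subseteq B$, use new nodes of the group as follows.

- If $|T|$ is even, use one node with neighborhood $P\setminus T$ and threshold 1.
- If $|T|$ is odd, use nodes with neighborhood $P\setminus T$ and thresholds $2,\dots,|P\setminus T|$. Also use nodes with neighborhood $T$ and thresholds $1,\dots,|T|$. Together they contribute $|X\cap P|-\mathbf 1[X\cap(P\setminus T)\ne\emptyset]$.

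Including $P$, this takes at most $2\cdot4^r\le g$ nodes. The nodes of $P$ and all unused nodes have the constant function 0. The tally is $2^{r-1}|X\cap P|-\delta_B(X\cap P)$, with $t=0$. The preceding argument gives $q+1\ge\frac23\binom{2^r}r=g^{\Omega(\log g)}$. ■

## 7. Summary and Future Work

When responses are aggregated over groups of size $g$, the query complexity of symmetric-SyDSs is $\binom n{\lfloor\log g\rfloor}$ up to polynomial factors. For threshold functions, the exponent of $n$ does not depend on $g$. For functions that ignore small minorities, even a global count permits learning in polynomial time.

One case remains open. For arbitrary threshold-SyDSs in which each node reads its own state, Theorem 4.4 is polynomial only for $g\le2^{O(\sqrt{\log n})}$, and Proposition 6.2 does not apply. We do not know whether polynomially many global counts suffice there. It would also be useful to construct the batch of Theorem 5.3 explicitly, and to reduce the running time in Theorem 5.5 to $n^{O(\log(1/\varepsilon))}$.
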